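# How Many Signposts Does Universal Reasoning Need? (And What Can Be Done Without Them)

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-Thought (CoT) makes Transformers Turing complete, but less is known about CoTs that come with a guarantee of length generalization. Kraus et al. (2026) showed that C-RASP CoTs over a finite alphabet stay within $\mathbf{TC}^0$, while one *signpost token* per tape cell restores Turing completeness. We determine how fast the vocabulary has to grow. First, we prove a decidable dichotomy for regular languages. Either membership is determined by C-RASP counts modulo a constant, and no signposts are needed, or every program needs $n^{\Omega(1)}$ distinct signposts, however long its CoT. The hard case contains $S_5$ state tracking, with no complexity assumption, as well as $S_4$ and the flip-flop language, which lie inside $\mathbf{TC}^0$. Second, any polynomial rate of growth is enough. For every $\varepsilon>0$, a Turing machine using space $S$ can be simulated with $O(S^{\varepsilon})$ signposts and a trace of length linear in its running time and input length.

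## 1 Introduction

Transformers with Chain-of-Thought (CoT) can simulate Turing machines (TMs) (Pérez et al., 2021; Merrill & Sabharwal, 2024). Whether such a simulation can be learned from short traces and continued on long ones is a separate question. It is studied through the languages C-RASP and C\*-RASP, whose programs length-generalize in idealized learning models (Huang et al., 2025; Sarrof et al., 2026).

Kraus et al. (2026) treated two extremes. With a fixed vocabulary, every language with a C-RASP CoT is in $\mathbf{TC}^0$. With a separate signpost token for each tape cell, C\*-RASP simulates every TM with linear overhead. Their barrier excludes a regular language only if $\mathbf{TC}^0\neq\mathbf{NC}^1$, and does not say which languages inside $\mathbf{TC}^0$ are solvable. Neither result covers vocabularies between constant and linear size.

Our **first key result** identifies exactly the regular languages that have a CoT over a finite alphabet. They are those determined by finitely many C-RASP counts modulo a constant. On regular languages, then, an arbitrarily long CoT adds just one final round of modular counting. The class is decidable, and it does not grow when the input carries $n^{o(1)}$ distinct signposts. For example, tracking three objects under swaps needs no signposts, while tracking four or more needs polynomially many.

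Our **second key result** matches this barrier. For every power of two $k$, we simulate a space-$S$ machine with at most $S^{1/k}+1$ signposts. The trace is longer by only a factor $O(k)$. The case $k=1$ is the theorem of Kraus et al.

Together, the results locate the threshold for universal reasoning in this framework. A vocabulary of size $O(n^{\varepsilon})$ supports every polynomial-time computation with linear overhead, for any $\varepsilon>0$. A vocabulary of size $n^{o(1)}$ fails on a two-state automaton.

## 2 Background

### 2.1 Related Work

**Barriers for CoT.** Using a communication bound of Huang et al. (2025), Jiang et al. (2026) showed that palindromes have no C-RASP CoT. The $\mathbf{TC}^0$ bound of Kraus et al. starts from the same argument. Regular languages have constant communication complexity, so an unconditional lower bound for them needs another method.

**Regular languages without CoT.** Behle et al. (2009) proved that non-solvable group languages are not definable in a two-variable majority logic. Yang et al. (2026) characterized the regular languages of C-RASP and gave a decision procedure. They repeatedly extract counters that stay bounded on a strongly connected part of the syntactic monoid, and show that unbounded counters can be made uninformative. We build on this idea. Inexpressibility without CoT does not carry over by itself, since a CoT can read out the exact values of unbounded counters. PARITY is an example.

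**Efficient simulations.** Recent expressivity results simulate TMs at low precision (Brösamle & Eckstein, 2026) and word RAMs with polylogarithmic overhead (Li et al., 2026). The former writes head positions as binary strings. Our addresses also span several tokens, but their length must be constant, because a C\*-RASP match compares only constantly many tokens.

### 2.2 Frameworks for Length Generalization: C-RASP & C\*-RASP

**C-RASP.** A C-RASP[Pos] program (Yang & Chiang, 2024; Huang et al., 2025) defines predicates and integer terms at each position $i$ of a string $x$ over a finite alphabet $\Xi$.

- Predicates are Boolean combinations of letter tests $Q_\sigma(i)$, periodic tests $i\equiv a \pmod m$, and comparisons of terms.
- Terms are built by addition, subtraction and conditionals from $1$, counts $\#[j\le i]\,\varphi(j)$, and local counts $\#[j=i-\delta]\,\varphi(j)$.

**C\*-RASP.** This language (Sarrof et al., 2026) adds signposts $\mathcal C=\{c_1,c_2,\dots\}$, identified with their indices. It omits periodic tests. In the form used by Kraus et al., it has *match counts*
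$$\#[j\le i,\ \chi(i,j)]\,\varphi(j),\qquad \chi(i,j)=\bigwedge_\nu\big(x_{j-\delta_\nu}=x_{i-\gamma_\nu}+\tau_\nu\big),$$
with constants $\delta_\nu,\gamma_\nu\ge0$ and $\tau_\nu\in\mathbb Z$. An equation is false unless both positions hold signposts. Comparisons of symbols from $\Xi$ can be expressed by letter tests instead.

Below, an unqualified *program* may use both periodic tests and match counts. Our lower bounds therefore cover both languages.

## 3 Theoretical Results

### 3.1 Formalizing CoT with a limited vocabulary

We use the CoT model of Kraus et al. A CoT program has finitely many output clauses, each guarded by a predicate, and exactly one guard holds at the last position. The active clause appends either a fixed token of $\Xi\supseteq\Sigma$, or the signpost a fixed distance back, shifted by $-1$, $0$ or $1$. Inputs are nonempty words over $\Sigma$. We generalize only the way they are annotated.

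**Definition 3.1 (Layout).** A *layout of width* $k\ge0$ is a sequence of addresses $\mathbf a_0,\mathbf a_1,\ldots\in\mathcal C^k$. It presents $w=w_1\cdots w_n$ as
$$\mathsf{Ann}(w)=w_1\mathbf a_0\,w_2\mathbf a_1\cdots w_n\mathbf a_{n-1}.$$
Its *vocabulary* $V(n)$ is the number of distinct signposts in $\mathbf a_0,\dots,\mathbf a_{n-1}$.

Width $0$ is the finite-alphabet setting. Kraus et al. use $\mathbf a_p=c_{p+1}$, so $V(n)=n$. A layout may repeat addresses and need not be computable.

**Definition 3.2 (Computation by CoT).** A program *computes* a partial function $F$ if, on $\mathsf{Ann}(w)$, it generates a string ending in $\langle SEP\rangle\,\mathsf{Ann}(F(w))\,\langle EOS\rangle$ when $F(w)$ is defined, and never generates $\langle EOS\rangle$ otherwise. It *decides* $\mathcal L$ if it always generates $\langle SEP\rangle$, and the next token is $1$ for $w\in\mathcal L$ and $0$ for $w\notin\mathcal L$.

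### 3.2 Limited reasoning under a subpolynomial alphabet

**Definition 3.3 (Modular-count language).** $\mathcal L$ is a *modular-count language* if there are C-RASP[Pos] predicates $\varphi_1,\dots,\varphi_j$ and an integer $m\geq 2$ such that membership of a nonempty word $w$ is determined by the residues
$$|\{i\le |w| : \varphi_\nu(i)\}|\bmod m,\qquad \nu=1,\dots,j.$$

**Theorem 3.4 (Dichotomy).** *For a regular language $\mathcal L$, the following are equivalent.*

1. *$\mathcal L$ is a modular-count language.*
2. *A CoT C-RASP[Pos] program decides $\mathcal L$ without signposts.*
3. *A CoT program decides $\mathcal L$ under a layout with $V(n)\le n^{o(1)}$.*

*If they hold, a CoT of length $O(n)$ suffices. If they fail, then for every program and layout deciding $\mathcal L$ there is $\varepsilon>0$ such that $V(n)\ge n^{\varepsilon}$ for all large $n$. Given an automaton for $\mathcal L$, it is decidable which case holds.*

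The lower bound restricts neither the length of the CoT nor the number of fresh signposts generated in it.

For the proof, we fix a long prefix of the input. In a window after this prefix, each counter is either far from all its thresholds or merely reflects the automaton's current state. If there are few signposts, two places in the window act identically on all counters. Exchanging the words at those places is then invisible to every later CoT step. This forces a commutation law on the automaton, and that law is enough to recover its state from modular counts. The proof is in Appendices A.1–A.6.

### 3.3 Turing completeness under a slowly growing alphabet

Our TMs have one-sided tapes with cells $0,1,2,\dots$. The output is the nonblank prefix of a designated tape. A run on $w$ *uses space* $S\ge|w|$ if all heads stay in cells below $S$.

**Theorem 3.5 (Simulation with few signposts).** *There is a universal constant $C$ with the following property. For every power of two $k$, there is a layout of width $k$ with $V(n)\le n^{1/k}+1$, under which each TM $\mathcal T$ has a CoT C\*-RASP program computing the same partial function.*

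*If $\mathcal T$ has $H$ tapes and halts on $w$ after $N$ steps using space $S$, then the program generates at most $CkH(N+|w|)$ tokens. The input and trace together contain at most $S^{1/k}+1$ distinct signposts.*

We keep the value-change encoding of Kraus et al., and fold each tape into a $k$-dimensional grid whose coordinates are signposts. The folding does not depend on $S$. Adjacent cells differ by one unit in one coordinate, and counts determine which. The proof is in Appendix A.8.

**Corollary 3.6 (Vocabulary threshold).** *For every $\varepsilon>0$, every polynomial-space TM can be simulated with linear overhead and $O(n^\varepsilon)$ signposts. Under no layout with $V(n)\le n^{o(1)}$ can all regular languages be decided.*

The first statement follows by taking $k$ large. The second follows from Corollary 4.1 below.

## 4 Consequences for Benchmark Tasks

Let $\mathrm{SWAP}_j$ be the set of sequences of transpositions of $j$ objects whose product is the identity. It is the decision version of the permutation task of Kraus et al., who use $j=5$. The flip-flop language is $\{a,b,e\}^*be^*$.

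**Corollary 4.1.** *$\mathrm{SWAP}_2$ and $\mathrm{SWAP}_3$ have CoTs without signposts. Each of the following needs $V(n)\ge n^{\Omega(1)}$, and is solvable with $O(n^\varepsilon)$ signposts for every $\varepsilon>0$:*

- *$\mathrm{SWAP}_j$ for $j\ge4$;*
- *the flip-flop language;*
- *Boolean formula evaluation.*

The proof is in Appendix A.7. For $j\ge5$, this removes the assumption $\mathbf{TC}^0\ne\mathbf{NC}^1$ from the earlier finite-alphabet barrier and extends it to growing alphabets. Flip-flop and $\mathrm{SWAP}_4$ are in $\mathbf{TC}^0$, so that barrier cannot exclude them.

## 5 Discussion

**Comparison to Prior Constructions.** Jiang et al. (2026) obtain Turing completeness over a finite alphabet by adding a special relative positional encoding and simulating counter machines. Theorem 3.5 needs no such encoding. It keeps the linear trace length of Kraus et al. while reducing the vocabulary to an arbitrarily small power of theirs. They deduce length generalization from the existence of a CoT C\*-RASP program, through the learning theorem of Sarrof et al. Our program is written in the same language, so the same deduction applies.

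**Relevance for Practical CoT Reasoning.** With addresses of width four, 33 signposts serve a tape of $2^{20}$ cells. Theorem 3.4 shows where they are needed: for a hard regular language, no formatting of the trace compensates for a lack of signposts in the input.

**Scope.** Our results concern programs, and we report no experiments. We do not extend the lower bounds to Limit Transformers, so we do not strengthen the non-learnability corollary that Kraus et al. derive through that model. The exact characterization is for regular languages. Finally, layouts do not depend on the input letters. Some such restriction is necessary, since otherwise the annotation could contain the answer.

## 6 Conclusion

Universal reasoning in C\*-RASP needs a polynomially growing vocabulary, and any positive exponent is enough. Below this threshold, the regular languages solvable with CoT form a single decidable class, obtained from C-RASP[Pos] by one round of modular counting.

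## A Appendix

### A.1 A CoT program for modular counts

**Lemma A.1.** *Every modular-count language has a C-RASP[Pos] CoT of length $O(n)$.*

*Proof.* We follow the PARITY program of Jiang et al. For each $\varphi_\nu$, introduce a new token $\kappa_\nu$. Let $R_\nu$ be the number of input positions satisfying $\varphi_\nu$, minus $m$ times the number of tokens $\kappa_\nu$. While some $R_\nu\ge m$, emit $\kappa_\nu$ for the least such $\nu$. After $O(n)$ steps, the $R_\nu$ are the required residues. Emit $\langle SEP\rangle$, the answer they determine, and $\langle EOS\rangle$. ∎

### A.2 From programs to cascades of sums

Let $\mathrm{suf}_r(w)$ be the last $\min(r,|w|)$ letters of $w$. Let $\mathrm{clip}_b(x)=\max(-b,\min(b,x))$.

**Definition A.2.** A *cascade* of length $n$, size $M\geq2$, depth $d$, look-back $r$ and bound $b$ is a family of at most $M$ functions $Z:\Sigma^{\le n}\to\mathbb Z$, called *sums*. Each vanishes on the empty word and has a *level* in $\{1,\dots,d\}$. We require:

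- **(C1)** The increment $Z(w\sigma)-Z(w)$ has absolute value at most $b$. It is determined by $|w|$, $\mathrm{suf}_r(w)$, $\sigma$, and the values $\mathrm{clip}_b Z'(w)$ of the sums $Z'$ of lower level.
- **(C2)** The vector of all increments takes at most $M$ values as $w$ and $\sigma$ vary.

The *summary* of $w$ consists of $|w|$, $\mathrm{suf}_r(w)$ and all values $Z(w)$.

**Lemma A.3.** *Fix a CoT program and a width $k$. There are constants $d,r,b,c\geq1$ such that every layout of width $k$ and every $n$ admit a cascade of length $n$, size $(V(n)+2)^c$ and parameters $d,r,b$ with the following property. If $w,w'$ have the same summary, then for every word $v$ the program generates the same string on $\mathsf{Ann}(wv)$ and $\mathsf{Ann}(w'v)$.*

*For $k=0$, the sums do not depend on $n$, and (C1) uses $|w|$ only modulo a constant.*

*Proof.* **Normal form.** We first push local operations down to the letters, as in Yang et al. (2025). Allow the atoms "position $i-\delta$ exists" and $Q_\sigma(i-\delta)$. Regard ordinary counts as match counts with an empty conjunction. Call a predicate *normal* if it is a Boolean combination of these atoms, periodic tests, and thresholds $\sum_\nu \alpha_\nu C_\nu(i)\ge \alpha_0$. Here the coefficients are integers and each $C_\nu$ is a match count of a normal predicate.

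If $\varphi$ is normal, then so is $\varphi^-(i):=(i>1)\wedge\varphi(i-1)$. This follows by induction, since for $i>1$ a count with match $\chi$ and predicate $\psi$ satisfies
$$C(i-1)=\#[j\le i,\ \chi(i-1,j-1)]\,\psi^-(j).$$
A local count is the indicator of a repeatedly shifted predicate. Case distinctions remove indicators and conditionals. So we may assume that all predicates are normal.

Let $r$ exceed every offset in the resulting program, including its output clauses. The level of a count is one more than the largest level of a count in its predicate, or $1$ if there is none.

**The sums.** For a count $C$, the *key* at $j$ is $(x_{j-\delta_\nu})_\nu$ and the *query* at $i$ is $(x_{i-\gamma_\nu}+\tau_\nu)_\nu$. They are undefined unless all the positions involved hold signposts. Inside an annotated input, keys and queries do not depend on the letters.

For each tuple $\mathbf c$ of the appropriate length over the $V(n)$ available signposts, define a *register* $R_{C,\mathbf c}(w)$. It is the number of positions of $\mathsf{Ann}(w)$ that have key $\mathbf c$ and satisfy the predicate of $C$. It has the level of $C$.

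The sums are the registers and, for each threshold, all combinations $\sum_\nu\alpha_\nu R_\nu$ in which $R_\nu$ is zero or a register of $C_\nu$. A combination has the largest level of its registers, and the empty combination is omitted. The number of sums is polynomial in $V(n)+2$.

**The two conditions.** Appending a letter adds $k+1$ positions. We claim that, at these positions, every predicate whose counts have level at most $l$ is determined by $|w|$, $\mathrm{suf}_r(w)$, $\sigma$ and the clipped sums of level at most $l$.

This is clear for atoms and periodic tests. The left side of a threshold at a new position is a combination $Z(w)$, selected by the queries, plus the contribution of the new positions. That contribution is determined by induction on $l$. Its absolute value is at most $(k+1)\sum_{\nu\geq1}|\alpha_\nu|$. If $b$ exceeds this number plus $|\alpha_0|$, then $\mathrm{clip}_bZ(w)$ decides the threshold. This proves the claim.

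The increment of a level-$l$ sum depends only on predicates with counts of lower level, so (C1) holds for a large constant $b$. Each letter causes a bounded number of unit increments of registers, and these determine the increments of all sums. This gives (C2) for a large constant $c$. For $k=0$, the length $|w|$ was used only for periodic tests.

**Continuations.** Suppose $w,w'$ have the same summary, and append the same tokens to both annotations. From the last position of the annotation onward, every count is a register value on $w$ or $w'$, or zero, plus a contribution from the appended tokens. Atoms, keys and queries agree at these positions. By induction on levels, all predicates agree there too, and hence so does the next token. Apply this to the annotated continuation $v$, and then to each generated token. ∎

### A.3 What bounded counters can track

Let $\mathcal A$ be the minimal complete deterministic automaton of a regular language $\mathcal L$. A cascade is *faithful* if words with equal summaries lead to the same state of $\mathcal A$. By minimality, Lemma A.3 gives faithful cascades for any program deciding $\mathcal L$.

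For $r\ge1$, let $\mathcal A_r$ be the automaton whose state after $w$ is the state of $\mathcal A$ together with $\mathrm{suf}_r(w)$. We keep only reachable states, and write $qx$ for the state reached from $q$ by $x$.

*Components* are strongly connected components. A path with both ends in a component stays in it. A component without cycles is *trivial*.

A nontrivial component $K$ has a period $g$, the gcd of its cycle lengths, and splits into $g$ cyclic classes. There is a constant $\lambda\geq1$ such that any two states of $K$ are joined by paths of every length $t\ge\lambda$ whose residue modulo $g$ is the one dictated by their cyclic classes.

A *congruence* on $K$ is an equivalence $\equiv$ such that $p\equiv p'$ and $p\sigma,p'\sigma\in K$ imply $p\sigma\equiv p'\sigma$. We write $[p]$ for the class of $p$. Writing $p\equiv p'$ always implies that both states lie in $K$.

**Definition A.4.** A *potential* for $\equiv$ on an integer interval $I$ is a family of maps $h_t:K\to\mathbb Z$, $t\in I$, such that
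$$h_t(p\sigma)-h_t(p'\sigma)=h_{t-1}(p)-h_{t-1}(p')\tag{1}$$
whenever $t-1,t\in I$, $p\equiv p'$ and $p\sigma,p'\sigma\in K$. The congruence is *rigid* if, for every potential on $\mathbb Z$ that is periodic in $t$, each $h_t$ is constant on each class.

Potentials are a time-dependent version of the bounded counters of Yang et al. (2026).

Start with the congruence "same suffix and same cyclic class". If it is not rigid, take a periodic potential witnessing this, and separate $p$ from $p'$ whenever $h_t(p)\ne h_t(p')$ for some $t$. By (1), the result is a strictly finer congruence. After fewer than $|K|$ such *refinements*, we reach a rigid one. From now on, $\equiv$ denotes the outcome of any fixed such sequence in each nontrivial component. A trivial component forms a single class.

A layout can make counters depend on time aperiodically. The next lemma shows that this does not help.

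**Lemma A.5.** *Let $(h_t)_{t\in I}$ be a potential for a rigid congruence, with $|h_t(p)-h_t(p')|\le B$ whenever $p\equiv p'$. Put $\Lambda=(B+1)^{|K|}$. If $[t-\Lambda,t+\Lambda]\subseteq I$, then $h_t$ is constant on each class.*

*Proof.* Subtract from each map its minimum on each class. This preserves (1) and leaves at most $\Lambda$ possible maps.

If $h_i=h_j$ with $i<j$, then repeating the segment from $i$ to $j$ gives a periodic potential. By rigidity, $h_i=\dots=h_j=0$. Both $[t-\Lambda,t]$ and $[t,t+\Lambda]$ contain a repetition, so $h_i=h_j=0$ for some $i\le t\le j$. The same observation now gives $h_t=0$. ∎

We use the standard stabilization of word lengths (Barrington et al., 1992). Choose $s\geq1$, divisible by all component periods, such that words of lengths $s$ and $2s$ induce the same set of maps on the states of $\mathcal A_r$. Such an $s$ exists because sets of maps form a finite monoid under composition. Call a word *aligned* if its length is a positive multiple of $s$. An aligned word can be replaced by a word of any other aligned length with the same action.

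**Definition A.6.** $\mathcal A_r$ has the *exchange property* if
$$q\,yfz=q\,zfy\tag{2}$$
for every state $q$ in a nontrivial component and all aligned words $y,z,f$ such that $qy\equiv q\equiv qz$, $qf=q$, and $f$ acts idempotently on $\mathcal A_r$.

Equation (2) is a variant of the path commutation law of Thérien & Weiss (1985).

### A.4 Limitations of CoTs with few signposts

**Proposition A.7.** *Suppose $\mathcal A_r$ lacks the exchange property, and fix $d,b$. There is a constant $D$ such that every faithful cascade of length $n$, size $M$ and parameters $d,r,b$ satisfies $n\le M^D$.*

Fix $q\in K$ and words $y,z,f$ of length $s$ violating (2), and fix such a cascade. Constants in this subsection do not depend on $n$ or $M$.

A *window* is a pair $(u,m)$ such that $u$ leads from the initial state to $q$ and $|u|+m\le n$. A word $x$ is *admissible* if $|x|\le m$ and $qx\in K$. A *subwindow* is a pair $(ux,m')$ with $qx=q$ and $|x|+m'\le m$. In a window, a sum $Z$ is:

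- *saturated* if $|Z(u)|\ge b(m+1)$;
- *tame* if, for admissible $x$, the value $Z(ux)$ depends only on $|x|$ and $[qx]$;
- *settled* if it is saturated or tame.

For a saturated sum, $\mathrm{clip}_bZ(ux)$ is the same for all $x$ with $|x|\le m$, admissible or not. Both saturation and tameness pass to subwindows.

We need the Littlewood–Offord inequality of Erdős (1945). If $J$ independent random variables are each uniform on two distinct reals, then their sum takes any given value with probability at most $\binom{J}{\lfloor J/2\rfloor}2^{-J}\le J^{-1/2}$. Its use for fixing threshold gates is familiar from circuit complexity (e.g., Kane & Williams, 2016).

**Lemma A.8.** *There is a constant $D_1$ with the following property. Suppose all sums of level below $l$ are settled in $(u,m)$, and $m\ge D_1(Mm')^3$ with $m'\geq1$. Then all sums of level at most $l$ are settled in some subwindow $(u',m')$.*

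*Proof.* A class determines the last $r$ letters. By (C1) and the hypothesis, the increments of a level-$l$ sum along admissible words therefore depend only on the time, the current class and the next letter.

Let $\Lambda=(2b\lambda+1)^{|K|}$, and fix a multiple $\theta\ge\lambda+\Lambda$ of $g$. Let $\ell$ be the least multiple of $g$ with $\ell\geq m'+2\theta$, and put
$$J=(2Mb(\ell+1))^2.$$
For large $D_1$, the window contains $MJ+1$ consecutive *segments* of length $\ell$, starting at its beginning.

Suppose the run is in $q$ at the start of a segment. The change in a level-$l$ sum along a path in $K$ from there does not depend on how the earlier segments were filled. Call this change the *weight* of the path. Call the sum *sensitive* on the segment if two loops at $q$ of length $\ell$ have different weights there.

**Choosing a segment.** Scan the segments from left to right. If some level-$l$ sum is sensitive on the current segment and owns fewer than $J$ segments, give the segment to one such sum, along with two loops witnessing sensitivity. Otherwise stop.

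At most $MJ$ segments are given away, so the scan stops at some segment $E$. Every sum that is sensitive on $E$ owns $J$ earlier segments.

**Sensitive sums become saturated.** Fill each segment before $E$ with one of its two loops, independently and uniformly. Call the resulting word $x$.

Let $Z$ be sensitive on $E$, and condition on the segments it does not own. Then $Z(ux)$ is a constant plus $J$ independent two-valued variables. Hence
$$\Pr\big[\,|Z(ux)|<b(\ell+1)\,\big]<\frac{2b(\ell+1)}{\sqrt J}=\frac1M.$$
By a union bound, we can fix $x$ so that all these sums are saturated in $(ux,\ell)$.

**The other sums become tame.** Let $Z$ have level $l$ and not be sensitive on $E$. For $\lambda\le t\le\ell-\lambda$, the states of $K$ reachable from $q$ in $t$ steps form a full cyclic class $K_t$.

Any two paths of length $t$ from $q$ to $p\in K_t$ have a common completion to loops of length $\ell$. They therefore have the same weight on $E$, which we call $h_t(p)$. Set $h_t=0$ outside $K_t$.

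These maps form a potential. Indeed, equivalent states $p,p'$ lie in the same cyclic class. If that class is $K_{t-1}$, then (1) holds because the increments from $p$ and $p'$ agree. Otherwise all four terms in (1) are zero.

Any two states of $K_t$ can be reached by paths that coincide until time $t-\lambda$. Their values thus differ by at most $2b\lambda$. By Lemma A.5, $h_t$ is constant on classes for $\theta\le t\le\ell-\theta$.

Take a loop $x_0$ at $q$ of length $\theta$, and let $u'=uxx_0$. In $(u',m')$, admissible words $x'$ satisfy
$$Z(u'x')=Z(ux)+h_{\theta+|x'|}(qx').$$
So $Z$ is tame there. All previously settled sums remain settled. ∎

*Proof of Proposition A.7.* Put $m=2s(M^{2s}+1)$, and fix a word $u_0$ leading to $q$. Suppose $n>M^D$ for a sufficiently large constant $D$. Starting from $(u_0,n-|u_0|)$, we can then apply Lemma A.8 once for each of the $d$ levels. We obtain a window $(u,m)$ in which every sum is settled.

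The *live part* of $ux$ consists of $|x|$, $\mathrm{suf}_r(ux)$ and the values of the sums that are not saturated in $(u,m)$. By (C1), the live part and the next letter determine the increments of all sums, and hence the next live part. This holds throughout the window, even on inadmissible words.

The words $f^jy$, $f^jz$ and $f^{j+1}$ are admissible whenever they fit in the window, and they lead from $q$ into $[q]$. By tameness, they give the same live part. Induction now shows that $ux$ has the same live part as $uf^j$ for every $x\in\{y,z,f\}^j$ with $js\le m$.

Consequently, placing $x_j\in\{y,z,f\}$ in block $j$ changes the vector of all sums by a vector $\Delta_j(x_j)$ that does not depend on the other blocks. By (C2), the pair $(\Delta_j(y),\Delta_j(z))$ takes at most $M^{2s}$ values. So it is equal at two even indices $j<j'\le m/s$. The words
$$u\,f^{j-1}\,y\,f^{j'-j-1}\,z\qquad\text{and}\qquad u\,f^{j-1}\,z\,f^{j'-j-1}\,y$$
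then have the same summary. Since $j'-j-1\ge1$ and $f$ is idempotent, they lead to $qyfz$ and $qzfy$. These states of $\mathcal A_r$ are distinct but have the same suffix, so their $\mathcal A$-states differ. This contradicts faithfulness. ∎

### A.5 From the exchange property to modular counts

**Lemma A.9.** *Suppose $\mathcal A_r$ has the exchange property. Let $q$ lie in a component $K$.*

1. *Whether $q\sigma\in K$ depends only on $[q]$ and $\sigma$.*
2. *There is $m\geq2$ such that, for every path $q=p_0,\dots,p_j$ in $K$ with letters $\sigma_1,\dots,\sigma_j$, the state $p_j$ is determined by $[p_j]$, by $j\bmod s$, and by the number of occurrences, modulo $m$, of each triple $([p_{t-1}],\,t\bmod s,\,\sigma_t)$.*

*Proof.* Both statements are immediate for trivial components, so let $K$ be nontrivial.

**An aligned loop at a state fixes its class pointwise.** Let $z$ be an aligned loop at $q$, and let $p\equiv q$. The two states share a cyclic class, so $p=qy$ for an aligned $y$. Let $f$ be an idempotent power of $z$. Equation (2), with $f$ in place of $z$, gives $pf=p$. Equation (2) itself then gives
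$$pz=qyfz=qzfy=p.$$
The argument applies at every state of $K$.

**Statement 1.** If $q\sigma\in K$, extend $\sigma$ to an aligned loop at $q$. It is also a loop at each $p\equiv q$, so $p\sigma\in K$.

**An abelian group.** Let $X=[q]$. By statement 1, every aligned $y$ with $qy\in X$ maps $X$ into $X$. Let $G$ be the monoid of these maps. Each such $y$ extends to an aligned loop at $q$, and so acts injectively on $X$. Thus $G$ is a finite permutation group. Every $p\in X$ equals $qx$ for some $x\in G$.

An aligned idempotent loop at $q$ is the identity on $X$, so (2) gives $qyz=qzy$ for all $y,z\in G$. Hence
$$pyz=qx(yz)=q(yz)x=q(zy)x=qx(zy)=pzy.$$
Therefore $G$ is abelian.

**Statement 2.** Consider each pair $o=(Y,i)$ such that some word of length $i$ modulo $s$ leads from $q$ into the class $Y$. Choose such a word $\alpha_o$, and a word $\beta_o$ for which $\alpha_o\beta_o$ is an aligned loop at $q$. Then $\beta_o$ maps $Y$ into $X$. Also, $\beta_o\alpha_o$ is an aligned loop at $q\alpha_o$, so it fixes $Y$ pointwise.

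Put $o_t=([p_t],t\bmod s)$. Inserting these loops into the path gives
$$p_j=q\,\beta_{o_0}\,\Big(\prod_{t=1}^{j}\alpha_{o_{t-1}}\sigma_t\beta_{o_t}\Big)\,\alpha_{o_j}.$$
Each factor acts as an element of $G$ determined by the corresponding triple. Since $G$ is abelian, the product depends only on the multiplicities modulo $|G|$. Take $m=2|G|$. ∎

**Proposition A.10.** *If $\mathcal A_r$ has the exchange property, then $\mathcal L$ is a modular-count language.*

*Proof.* Write $q_t$ for the state after $t$ letters of $w$.

**Tracking classes.** Fix a state $e$ in a component $K$. Suppose a predicate marks a single position $t_0$, at which $q_{t_0}=e$. We construct C-RASP[Pos] predicates that report $[q_t]$ correctly for all $t\ge t_0$ with $q_t\in K$.

We follow the sequence of refinements. For the initial congruence, local tests give the suffix. The cyclic class depends only on $t-t_0\bmod g$. The residue of $t_0$ is available by counting marked positions that satisfy a periodic test.

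Now suppose the classes of one congruence are reported, and it is refined by a potential $h$ of period $\pi$. For each $j\in\{0,\dots,\pi-1\}$,
$$h_{t+j}(q_t)=h_{t_0+j}(e)+\sum_{t_0<i\le t}\big(h_{i+j}(q_{i-1}w_i)-h_{i+j-1}(q_{i-1})\big).$$
By (1), each summand depends only on $i\bmod\pi$, the old class of $q_{i-1}$, and $w_i$. So the right side is an integer combination of C-RASP[Pos] counts. Comparing these $\pi$ terms with finitely many constants, and testing $t\bmod\pi$, identifies the refined class.

**Passing through components.** An *itinerary* is a sequence $e_1,\dots,e_j$ of states in distinct components. There are finitely many. The *true* itinerary of $w$ lists the first state in each component visited by $q_1,\dots,q_{|w|}$.

For each itinerary, we define predicates as follows. Mark position $1$, and track classes from there with starting state $e_1$. Next, mark the first later position whose letter leaves the component from the class reported at the preceding position. This test is well defined by Lemma A.9(1). Track from the new mark with starting state $e_2$, and so on. For every prefix of the true itinerary, these predicates correctly describe the stay in each listed component and the exit from it.

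For each itinerary and each stay, record:

- whether it ends by an exit, and on which letter;
- its first and last positions modulo $s$, and its last class;
- the counts of its transitions by previous class, position modulo $s$ and letter, modulo a common multiple $m$ of the moduli in Lemma A.9.

Also record $w_1$. All these data are determined by counts modulo $m$. A fact about a marked position is a count that is $0$ or $1$. The truth value of $\varphi$ at the last position is the count of $\varphi$ minus the count of $\varphi^-$.

The data determine the final state. First, $w_1$ gives the true $e_1$. Given the true $e_1,\dots,e_j$, Lemma A.9(2) recovers the last state of the $j$-th stay from the records for this itinerary. That state is either the final state or, with the exit letter, gives $e_{j+1}$. ∎

### A.6 Proof of the dichotomy

*Proof of Theorem 3.4.* Lemma A.1 gives (1)⇒(2) and the bound on CoT length. The implication (2)⇒(3) is immediate.

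Suppose (1) fails and some program decides $\mathcal L$ under some layout. Take the cascades and the constants $r,c$ of Lemma A.3. By Proposition A.10, $\mathcal A_r$ lacks the exchange property. Proposition A.7 then gives
$$n\le (V(n)+2)^{cD}\qquad\text{for all }n.$$
This proves the polynomial lower bound, and with it (3)⇒(1).

It remains to prove decidability. We bound the look-back and the periods that need to be considered.

**Bounding the look-back.** Let $\eta$ map words to the transition monoid of $\mathcal A$, and let $\mu$ be the size of that monoid. We show that condition 2 implies the exchange property for $\mathcal A_{2\mu}$. The method is the padding argument behind the delay theorem (Tilson, 1987).

Take the faithful cascade of Lemma A.3 for width $0$. Let $r$ be its look-back and $b$ its bound, and suppose (C1) uses $|w|$ only modulo $\pi$.

Call $v$ *pumpable* if $\eta(ve)=\eta(v)$ for some nonempty $e$. For pumpable $v$ with $|v|\le\mu$, let $e(v)$ be a power of such an $e$ whose length is at least $r$ and divisible by $\pi$. For other $v$, let $e(v)$ be empty. Form $\hat w$ by inserting $e(\mathrm{suf}_\mu(w_1\cdots w_t))$ after each letter $w_t$. By induction,
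$$\eta(\hat w)=\eta(w),\qquad |\hat w|\equiv|w|\pmod\pi.$$

A word of length $\mu$ has two prefixes with the same image, and the longer one is nonempty and pumpable. A word with a pumpable suffix is also pumpable. So among any $\mu$ consecutive positions, at least one receives padding. It follows that $\mathrm{suf}_{2\mu}(w)$ determines $\mathrm{suf}_r(\hat w)$.

Define new sums $w\mapsto Z(\hat w)$ with their old levels, and add $w\mapsto|\hat w|$ at level $1$. Appending $\sigma$ to $w$ appends to $\hat w$ a chunk of length at most some constant $\ell$, determined by $\mathrm{suf}_{2\mu}(w)$ and $\sigma$. Throughout the chunk, $\mathrm{clip}_bZ$ is determined by $\mathrm{clip}_{b(\ell+1)}Z(\hat w)$ and the increments of $Z$ so far. Induction on levels gives (C1) with look-back $2\mu$ and bound $b(\ell+1)$.

There are constantly many sums with bounded increments, so (C2) holds with constant size. The new summary of $w$ determines the old summary of $\hat w$, and thus the $\mathcal A$-state of $w$. We have faithful cascades of constant size and every length. By Proposition A.7, $\mathcal A_{2\mu}$ has the exchange property.

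**Bounding the periods.** We show that if a congruence on $K$ is not rigid, then a potential of period at most $2|K|^2$ witnesses this.

Work modulo functions that are constant on classes, in a space of dimension $e\le|K|$. Equation (1) takes the form $Ah_t=Bh_{t-1}$ for rational matrices $A,B$. A nonzero periodic solution has a nonzero Fourier coefficient. So $(\zeta A-B)v=0$ for a root of unity $\zeta$ and a complex vector $v\ne0$.

If $A-B$ has a nontrivial kernel, there is a nonzero solution of period $1$. Otherwise, some $e\times e$ minor of $xA-B$ is a nonzero rational polynomial of degree at most $e$, and it vanishes at $\zeta$. The order $\pi$ of $\zeta$ then satisfies $\sqrt{\pi/2}\le\phi(\pi)\le e$, where $\phi$ is Euler's function. The rational linear system for period $\pi$ has the nonzero solution $\zeta^tv$, so it also has a nonzero integer solution.

**The algorithm.** Build $\mathcal A_{2\mu}$, and compute the refinements by solving these finitely many linear systems. Compute $s$, and test (2) on all words of length $s$. If the test succeeds, condition 1 holds by Proposition A.10. If it fails, condition 2 fails by the look-back bound. ∎

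### A.7 Proofs for the benchmark tasks

**Lemma A.11.** *Let $y$ be aligned. Suppose the states $qy^j$, $j\ge0$, lie in one component of $\mathcal A_r$ and have the same suffix. Then they are all equivalent.*

*Proof.* They are equivalent in the initial congruence. Consider a refinement by a potential $h$ of period $\pi$. Replace $y$ by a word with the same action and length divisible by $\pi$. Applying (1) along $y$ shows that $h_t(qy^{j+1})-h_t(qy^j)$ does not depend on $j$. Since $K$ is finite, this difference is zero. So the states remain equivalent. ∎

*Proof of Corollary 4.1.* The $O(n^\varepsilon)$ upper bounds follow from Theorem 3.5.

**At most three objects.** Words of odd length are rejected. A word of even length splits into consecutive pairs, whose products lie in a cyclic group of order $1$ or $3$. Local and periodic tests identify the pairs. Their counts and the word length, modulo $6$, decide membership.

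For the next two tasks, we refute the exchange property for every $r$. Lemma A.3 and Proposition A.7 then give the lower bound.

**At least four objects.** The states of $\mathcal A$ are the permutations. Take a transposition $\tau$, put $f=\tau^{2sr}$, and let $q$ be the state reached by $f$. Choose two even permutations that do not commute. By padding with copies of $\tau\tau$, represent them by aligned words $y,z$ ending in $f$. Suitable powers of $y$ and $z$ are loops at $q$, so Lemma A.11 gives $qy\equiv q\equiv qz$. But $qyfz\ne qzfy$.

**Flip-flop.** Put $\ell=s(r+1)$, $f=e^\ell$, $y=ae^{\ell-1}$ and $z=be^{\ell-1}$. Let $q$ be the state reached by $f$. We have $qy=q$, $qzz=qz$ and $qzy=q$, so Lemma A.11 applies. The state $qyfz$ accepts, while $qzfy$ rejects.

**Boolean formulas.** Here a communication argument in the style of Huang et al. suffices. Consider the $2^m$ prefixes made of $m$ blocks, each either `¬(` or `(¬`. Complete such a prefix with `0` and $m$ closing strings. Close block $i$ with `∨1)` and all other blocks with `∨0)`.

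The subformula starting at block $i$ has value $0$ for the first block type and $1$ for the second. Each outer block negates it. So any two prefixes are distinguished by a common completion, and must have different summaries. With $n=2m$, this gives
$$2^m\le|\Sigma|^r(2bn+1)^M,\qquad M=(V(n)+2)^c.$$
Hence $M=\Omega(n/\log n)$. Since $V$ is nondecreasing, $V(n)\ge n^{\Omega(1)}$ for all large $n$. ∎

### A.8 Turing completeness with few signposts

*Proof of Theorem 3.5.* Let $n=|w|$. The input is on tape 1, all heads start at cell $0$, and a left move at cell $0$ leaves the head in place.

**A curve through the plane.** We enumerate $\mathbb N^2$ by square shells (Rosenberg & Strong, 1972), alternating their direction. Put $\mathrm{sq}(0)=(0,0)$. Traverse the shell $\max(x,y)=m$ in unit steps along
$$(m,0)\to(m,m)\to(0,m)$$
for odd $m$, and in the reverse direction for even $m$. Each shell begins next to the end of the previous one. This defines a bijection $\mathrm{sq}:\mathbb N\to\mathbb N^2$ with $\max\mathrm{sq}(p)=\lfloor\sqrt p\rfloor$.

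For odd $m$, the neighbors of $(x,y)$ on the curve are as follows.

- *Successor:* if $y<x$, increase $y$; otherwise, if $x>0$, decrease $x$; otherwise increase $y$.
- *Predecessor:* if $x<y$, increase $x$; otherwise, if $y>0$, decrease $y$; otherwise decrease $x$.

For even $m$, interchange the roles of $x$ and $y$. The origin has no predecessor. Thus each move is determined by comparing $x$, $y$ and $0$, and by the parities of $x$ and $y$.

**The layout.** Take a complete binary tree with $k$ leaves. Label its root $p$, and label the children of a node labeled $v$ with the two coordinates of $\mathrm{sq}(v)$. If the leaves carry $x_1,\dots,x_k$, set
$$\mathbf a_p=(c_{1+x_1},\dots,c_{1+x_k}).$$
The map $p\mapsto\mathbf a_p$ is injective, and each $x_i\le p^{1/k}$. For $p=0$, all labels are zero.

When $p$ changes by $\pm1$, the labels change exactly along one root-to-leaf path, each by $\pm1$. These changes are determined by the direction of the move and by comparisons and parities of the old labels. In particular, $\mathbf a_{p+1}-\mathbf a_p$ is one of the $2k$ signed unit vectors.

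**Block format.** Before $\langle SEP\rangle$, the trace consists of blocks
$$\kappa\ \ \mathbf a_{p_1}\cdots\mathbf a_{p_H}\ \ \mathrm{END}.$$
Here $\kappa$ is a *control token* from a finite set, and $p_1,\dots,p_H$ are the head positions.

The first block has control token START, and each of its addresses is copied from $\mathbf a_{n-1}$ at the end of the input. Each later control token specifies a shift in $\{-1,0,1\}$ for every signpost slot. The slot is filled by copying the same slot of the previous block with that shift.

All these copies have fixed offsets. Local tests identify the latest control token and the current slot. It remains to choose the next control token at each END.

**Lookups.** Suppose an address $\mathbf a$ lies at a fixed offset from the current position, and $\mathbf e\in\{-1,0,1\}^k$ is fixed. A match with $k$ equations selects the positions $j$ that have $\mathbf a+\mathbf e$ at a given offset behind them. Two such conditions can be conjoined. Input positions are those before any control token, and local tests identify which of them end an address.

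**Rewinding.** Suppose the latest control token is START or BACK, and all heads are at $p$. For each signed unit vector $\mathbf e$, count the input addresses that equal $\mathbf a_p$ and whose preceding address equals $\mathbf a_p+\mathbf e$. By injectivity, this count is positive exactly when $p>0$ and $\mathbf a_{p-1}=\mathbf a_p+\mathbf e$.

If some count is positive, emit $\mathrm{BACK}_{\mathbf e}$, which shifts all $H$ addresses by $\mathbf e$. Otherwise $p=0$. In that case emit RUN, which specifies zero shifts, the initial state of $\mathcal T$, and even parity for all labels.

**Simulating a step.** Each subsequent control token describes one machine step. It records:

- the new state;
- for each tape, the old and new symbol in the scanned cell;
- for each node in the tree of each head, the change in its label and its new parity.

There are finitely many such tokens. The changes at the leaves are the shifts for the block.

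We show by induction that the correct token can be chosen at each END. The latest control token gives the state and the parities. Each label is the total of its recorded changes, and so is an integer combination of token counts.

Tape contents are recovered by the value-change balance of Kraus et al. For a tape $h$, symbol $\sigma$ and cell address $\mathbf a$, let
$$B_{h,\sigma}(\mathbf a)=\mathrm{Init}_{h,\sigma}(\mathbf a)+\mathrm{In}_{h,\sigma}(\mathbf a)-\mathrm{Out}_{h,\sigma}(\mathbf a).$$
The terms In and Out count the step tokens that record a change to and from $\sigma$, respectively, on tape $h$, and whose preceding block has $\mathbf a$ as its $h$-th address. These are lookups.

For $h=1$ and $\sigma\in\Sigma$, the term Init counts the occurrences of $\sigma\mathbf a$ in the input. For all other nonblank cases it is zero. For the blank, it is one minus the sum of the nonblank Init terms.

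Addresses are injective, so the recorded changes telescope. Thus $B_{h,\sigma}(\mathbf a)$ is $1$ if the cell currently holds $\sigma$, and $0$ otherwise.

The state, scanned symbols, label comparisons and parities determine the next step token by a finite case distinction. This completes the induction. If $\mathcal T$ does not halt, the simulation continues forever and no $\langle EOS\rangle$ is generated.

**Generating the output.** When $\mathcal T$ halts, simulate three extra sweeps of the output head with the same kind of step tokens: left to cell $0$, right to the first blank, and back to cell $0$. Cell $0$ is detected by testing the root label. Then emit $\langle SEP\rangle$.

The address $\mathbf a_0$ now lies at a fixed offset, so we can read that cell. If it is blank, emit $\langle EOS\rangle$. Otherwise emit its symbol and copy $\mathbf a_0$.

Suppose we have just emitted an output symbol and its address $\mathbf a_p$. The rightward sweep recorded a move out of cell $p$. Lookups therefore find the unique $\mathbf e$ for which some step token records a right move of the output head from $\mathbf a_p$ with shift $\mathbf e$.

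Read the cell at $\mathbf a_p+\mathbf e=\mathbf a_{p+1}$. If it is blank, emit $\langle EOS\rangle$. Otherwise emit its symbol and copy $\mathbf a_p$ with shift $\mathbf e$. Local tests keep $\mathbf e$ available during the copy. This produces $\mathsf{Ann}(F(w))$.

Counts of START, RUN and $\langle SEP\rangle$ distinguish the phases. Ordering the clauses by priority and adding a default clause makes exactly one guard true on every string.

**Number of tokens and signposts.** Rewinding takes $n+1$ blocks. The output has length at most $N+n$, so the simulation and sweeps take at most $4N+2n$ blocks. Each block has $Hk+2$ tokens. The output phase adds at most $(k+1)(N+n)+2$ tokens. The total is at most $CkH(N+n)$ for a universal constant $C$.

Every address that occurs is $\mathbf a_p$ for some $p\le S$. Hence only the signposts $c_1,\dots,c_{1+\lfloor S^{1/k}\rfloor}$ are used. ∎
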